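\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Critical Number of Samples for Shallow Neural Networks\\ with Higher-Degree Activation Functions}
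\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider labels generated by a random shallow network with $m$ neurons, $d$ inputs and activation $t\mapsto t^k$, where $k\ge4$ is even. We ask for the number $N^*$ of Gaussian samples beyond which every interpolating network, of any width and without regularization, has zero generalization error. For $m=d^{\alpha+o(1)}$ and all but finitely many $\alpha\in(0,k-1)$, we prove that the transition is sharp and find $N^*$ with its leading constant.

First, for $\alpha<k-2$ we show that $N^*$ is an explicit multiple of $d^{k/2}\sqrt{m/\log d}$. This is polynomially larger than the number of parameters of the teacher. The constant jumps at odd integer values of $\alpha$.

Next, for $k-2<\alpha<k-1$ we show that $N^*=(1+E_k^2)md$, where $E_k$ is the ground state energy of the spherical $k$-spin glass. Above this threshold the generalization error of every network is at most a constant times its training error. For quartic activations, unlimited overparametrization thus costs a factor of about $4.219$ in samples.
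\end{abstract}

\section{Introduction}
Neural networks are routinely trained to zero error with far more parameters than data points, and often still predict well. The strongest possible explanation is that the data leaves no bad interpolator to be found, however wide the network is.

Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ19} determined when this happens for quadratic activations and a full-rank teacher: exactly $d(d+1)/2$ samples are needed. They studied that model as a step towards more complex networks. A quadratic network, however, is a positive semidefinite matrix. Its neurons cannot be identified, and widths above $d$ add no new functions. In this paper we answer their question in higher degree, where neither simplification is available.

\subsection{Model, Contributions, and Comparison with the Prior Work}
\paragraph{Model.} Fix an even $k\ge4$. A matrix $W\in\R^{\widehat m\times d}$ with rows $W_j$ computes
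\[
f(W;X)=\sum_{j\le\widehat m}\ip{W_j}{X}^k .
\]
Arbitrary positive output weights can be absorbed into the rows. The teacher $W^*\in\R^{m\times d}$ has i.i.d. standard normal entries, and $m=d^{\alpha+o(1)}$ for a fixed $\alpha>0$. Only the directions $w_j=W_j^*/|W_j^*|$ will matter. The inputs $X,X_1,\dots,X_N$ are independent standard Gaussian vectors. The empirical risk and the generalization error are
\[
\widehat{\mathcal L}(W)=\frac1N\sum_{i\le N}\big(f(W;X_i)-f(W^*;X_i)\big)^2,\qquad
\mathcal L(W)=\E_X\big(f(W;X)-f(W^*;X)\big)^2 .
\]
We say that the data \emph{identifies the teacher} if $\widehat{\mathcal L}(W)=0$ implies $\mathcal L(W)=0$, for every $W$ of every width $\widehat m$.

\paragraph{Contributions.} The span argument of \cite{GKZ19} shows that $\binom{d+k-1}{k}$ samples suffice, whereas the teacher has only $md$ parameters. We locate the threshold between these two values up to a factor $1+o(1)$. For narrow teachers (Theorem \ref{thm:narrow}), the bad interpolator that we exploit places a neuron on each training point, and the threshold is set by the lower tail of the labels. For wide teachers (Theorem \ref{thm:wide}), it places neurons on the near-ground states of a spin glass. Both theorems concern exact interpolation of the actual data, with no Gaussian equivalence assumption.

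\paragraph{Comparison with \cite{GKZ19} and later work.} Quadratic networks with low-rank teachers were studied in \cite{SVZ20}. For quadratic teachers of width proportional to $d$, recovery thresholds are derived in \cite{MBB26} by non-rigorous methods in a Gaussian surrogate model. For more general activations, \cite{EGKZ20,GKZ21} give polynomial sample bounds that do not depend on the width of the student, but no threshold. We know of no earlier sharp threshold for the present problem in any degree above two.

The closest rigorous results are the solutions of the ellipsoid fitting conjecture \cite{MW26,KS26}. They concern degree two, with $N$ proportional to the dimension of the feature space. Our proof of Theorem \ref{thm:wide}(b) has the same outline as that of Koehler and Sohn \cite{KS26}. It uses universality for constrained least squares with a barrier, and then passes from a residual controlled in $\ell_2$ and $\ell_\infty$ to an exact fit. Here $N$ is polynomially smaller than the dimension of the feature space and the cone of networks has no spectral description, so both steps need different proofs.

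\paragraph{Further relevant prior work.} Gaussian widths govern convex recovery from Gaussian measurements \cite{Gor88,ALMT14}. Universality of empirical risk minimization is studied in \cite{MS22}. Kivva and Potechin \cite{KP20} construct exact dual certificates for random asymmetric tensors of rank up to about $d^{k/2}$. Lemma \ref{lem:peak} reaches rank $d^{k-1-c}$ in the symmetric setting, but without their efficient verification. A term of order $\sqrt m\,d^{3/2}$ occurs in the third-order tensor completion bound of \cite{YZ16}.

The constant $E_k$ was established in \cite{ABC13,Sub17}. Our second moment computation is a smoothed version of Subag's \cite{Sub17}, and the matching upper bound is the Gaussian comparison used in \cite{Sto25}. We also use Stein kernels on Wiener chaos \cite{NP12} and the small-ball method \cite{Men15}.

\paragraph{Paper organization.} Section \ref{sec:main} states the main results, Section \ref{sec:aux} collects auxiliary results, and Section \ref{sec:proofs} contains all proofs.

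\paragraph{Notation.} Limits are taken as $d\to\infty$. The constants $c,C>0$ depend only on fixed parameters such as $k,\alpha,\eps$. An event holds w.h.p. if its probability is $1-o(1)$, and w.o.p. if its probability is $1-O(d^{-L})$ for every $L$. We write $\xi\prec a$ if $|\xi|\le d^\eta a$ w.o.p. for every $\eta>0$. The variables involved have polynomially bounded moments, so such bounds pass to moments. We reserve $\xi\ll a$ for a \emph{polynomial} gap, $|\xi|\le d^{-c}a$.

Euclidean and Frobenius norms are written $|\cdot|$, and operator norms $\|\cdot\|$. The unit sphere is $\Sp$, with uniform probability measure $du$, gradient $\nabla_{\Sp}$, and function norms $\|\cdot\|_2,\|\cdot\|_\infty$. We put $\hat x=x/|x|$. The Gaussian width of a set $F$ is $\gw(F)=\E\sup_{v\in F}\ip Gv$. The $\epsilon_i$ are independent uniform signs.

\section{Main Results}\label{sec:main}
\subsection{Critical Number of Training Samples: Narrow Teachers}
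Expand $t^k=\sum_l a_lh_l(t)$ in orthonormal Hermite polynomials, and set
\[
a_l=\frac{k!}{2^{(k-l)/2}\,((k-l)/2)!\,\sqrt{l!}}\ \ (l\text{ even}),\qquad
\cA=\{l\text{ even}:\alpha+1<l\le k\},\qquad \sigma^2=\sum_{l\in\cA}a_l^2 .
\]
\begin{theorem}\label{thm:narrow}
Suppose that $0<\alpha<k-2$ and $\alpha$ is not an odd integer. Fix $\eps\in(0,1)$ and let
\[
N^*=d^{k/2}\sqrt{\frac{m}{\sigma^2(k-2-\alpha)\log d}} .
\]
\begin{itemize}
\item[(a)] If $N\ge(1+\eps)N^*$, then w.h.p. the data identifies the teacher.
\item[(b)] If $N\le(1-\eps)N^*$, then w.h.p. some $W$ has $\widehat{\mathcal L}(W)=0$ and $\mathcal L(W)>0$.
\end{itemize}
\end{theorem}
The proof is given in Section \ref{sec:narrow}. To see where the formula comes from, place a neuron of output weight $m/N$ at each $\hat X_i$. Switching one off lowers the prediction at $X_i$ by $md^{k/2}/N$. The harmonics of the labels outside $\cA$ can be fitted at negligible cost, and the rest fluctuate on the scale $\sigma\sqrt m$. About $md$ exceptionally low labels can be fitted by moving the teacher's neurons. The balance is therefore $md^{k/2}/N=\sigma\sqrt{2m\log(N/md)}$.

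\subsection{Critical Number of Training Samples: Wide Teachers}
The ground state energy $E_k>0$ of the spherical pure $k$-spin model is given by
\begin{equation}\label{eq:Ek}
E_k^2=\min_{z>0}\Big(1+\frac kz\Big)\log(1+z).
\end{equation}
\begin{theorem}\label{thm:wide}
Suppose that $k-2<\alpha<k-1$. Fix $\eps\in(0,1)$ and let $N^*=(1+E_k^2)md$.
\begin{itemize}
\item[(a)] If $N\ge(1+\eps)N^*$, then w.h.p. $\mathcal L(W)\le C\widehat{\mathcal L}(W)$ for all $W$ of all widths. In particular, the data identifies the teacher.
\item[(b)] If $N\le(1-\eps)N^*$, then w.h.p. some $W$ has $\widehat{\mathcal L}(W)=0$ and $\mathcal L(W)>0$.
\end{itemize}
\end{theorem}
The proof is given in Section \ref{sec:wide}. For $k=4$ and $\alpha$ in $(0,1)$, $(1,2)$ and $(2,3)$, the thresholds are respectively
\[
d^2\sqrt{\frac{m}{96(2-\alpha)\log d}},\qquad d^2\sqrt{\frac{m}{24(2-\alpha)\log d}},\qquad (4.218\ldots)\,md .
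\]
The two theorems determine the critical exponent for every polynomial width.
\begin{coro}\label{cor}
Let $\alpha,\eps>0$ and $s=\min\{k,\max\{(k+\alpha)/2,\alpha+1\}\}$. W.h.p. the data identifies the teacher if $N\ge d^{s+\eps}$, and does not if $N\le d^{s-\eps}$. If $\alpha<k-1$, then w.h.p. every nonzero row of every $W$ with $\mathcal L(W)=0$ is parallel to a row of $W^*$.
\end{coro}
We do not determine the constant at the excluded exponents, and we make no claim about efficient training.

\section{Auxiliary Results}\label{sec:aux}
The proofs of the lemmas and propositions below are in Section \ref{sec:pfaux}.

\subsection{Standard Inequalities and Harmonic Tensors}
We use Gaussian concentration, symmetrization and contraction freely. We also use that the mean of a convex function of a centered Gaussian vector increases with the covariance, and the following facts.
\begin{itemize}
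\item[(T1)] (Hypercontractivity \cite{NP12,Bec92}.) A vector-valued polynomial $F$ of degree $q$ in a Gaussian or spherical vector satisfies $\PP(|F|>t\|F\|_{L^2})\le Ce^{-ct^{2/q}}$. Hence $F\prec\|F\|_{L^2}\le C\|F\|_{L^1}$.
\item[(T2)] (Matrix Bernstein and Chernoff \cite{Tro15}, after truncation.) For polynomially many independent matrices of polynomial size with $\|A_i\|\prec b$,
\[
\Big\|\sum(A_i-\E A_i)\Big\|\prec b+\Big\|\sum\E A_iA_i^T\Big\|^{1/2}+\Big\|\sum\E A_i^TA_i\Big\|^{1/2}.
\]
If $A_i\succeq0$, then $\|\sum A_i\|\prec b+\|\sum\E A_i\|$.
\item[(T3)] (Maurey--Pisier \cite{Pis86}.) For a polynomial map $F$, a convex $\Psi$ and independent standard Gaussian vectors $X,g$, one has $\E\Psi(F(X)-\E F)\le\E\Psi(\frac\pi2\nabla F(X)g)$.
\item[(T4)] (Gordon \cite{Gor88,TOH15}.) Let $\cG$ be a standard Gaussian matrix and $h,G$ independent standard Gaussian vectors. Over a compact set of triples $(\Delta,\xi,s)$,
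\[
\PP\big(\min\{|\cG\Delta+\xi|-s\}<0\big)\le2\PP\big(\min\{\big||\Delta|h+\xi\big|-\ip G\Delta-s\}\le0\big).
\]
Over a compact convex set, $\PP(\min|\cG\Delta|>1)\le2\PP(\min\{|\Delta||h|-\ip G\Delta\}\ge1)$.
\item[(T5)] (Small balls \cite{Men15}.) There is $c_0=c_0(k)>0$ with the following property. If $F$ is a set of polynomials of degree $k$ with $\E f(X)^2=k!$, and $\E\sup_F\sum_{i\le n}\epsilon_if(X_i)\le c_0n$, then $\inf_F\sum_{i\le n}f(X_i)^2\ge c_0n$ with probability tending to one as $n\to\infty$.
\end{itemize}

Let $\cH_l$ be the space of traceless symmetric tensors of order $l$, of dimension $D_l\sim d^l/l!$. We identify $Y\in\cH_l$ with the harmonic polynomial $Y(x)=\ip Y{x^{\otimes l}}=\ip Y{\phi_x^l}$, where $\phi^l_x$ is the projection of $x^{\otimes l}$ on $\cH_l$. With $\omega_l=|\phi_u^l|^2=1-O(1/d)$ for $u\in\Sp$,
\[
\E Y(X)^2=l!\,|Y|^2,\qquad \|Y\|_2^2=\omega_l|Y|^2/D_l .
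\]
For $u,v\in\Sp$, the Gegenbauer kernel $\phi^l_u(v)$ equals $\ip uv^l+O(1/d)$, and is $O((|\ip uv|+d^{-1/2})^l)$. Let $\|Y\|_\flat$ be the largest operator norm of a $d^r\times d^{l-r}$ flattening of $Y$, over $0<r<l$. We omit the index $l$ when $l=k$.

Let $\cP$ be the space of forms of degree $k$. On $\Sp$, each $U\in\cP$ is a sum of components $U_l\in\cH_l$, $l=0,2,\dots,k$. In particular
\begin{equation}\label{eq:psi}
\psi_x(u):=\ip xu^k=\sum_l\beta_l\phi^l_u(x)\quad\text{for }|x|=\sqrt d,\ u\in\Sp,\qquad\beta_l\to a_l/\sqrt{l!}.
\end{equation}
We use two Euclidean norms on $\cP$, which agree on $\cH$. For network functions we use $\|f\|^2=\E f(X)^2/k!$. For test functions we use $|U|^2=\sum_l|U_l|^2$. For a signed measure $\nu$ on $\Sp$ put $f_\nu(x)=\int\psi_x\,d\nu$. By \eqref{eq:psi},
\begin{equation}\label{eq:dual}
\Big|\int U\,d\nu\Big|\le C|U|\,\|f_\nu\| .
\end{equation}
Call $\nu$ \emph{feasible} if it is nonnegative outside $\{w_1,\dots,w_m\}$. Every difference $f(W;\cdot)-f(W^*;\cdot)$ equals $f_\nu$ for a feasible $\nu$.

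\begin{lemma}\label{lem:basic}
Let $2\le l\le k$.
\begin{itemize}
\item[(a)] If $Y\in\cH_l$ and $\deg H\le l$, then $\Var\ip{\nabla H(X)}{\nabla Y(X)}\le C\|Y\|_\flat^2\,\E H(X)^2$. Also $\|Y\|_\flat\le Cd^{(l-2)/2}\|Y\|_\infty$.
\item[(b)] Let $V(u)$ be a $D_l\times b$ matrix with orthonormal columns, polynomial of bounded degree in $u\in\Sp$, with $\int VV^Tdu=(b/D_l)I$. Let $\mathbf V$ concatenate $n\le D_l/b$ independent copies. Then $\|\mathbf V^T\mathbf V-I\|\prec\sqrt{(nb+b^2)/D_l}$.
\item[(c)] W.o.p. $\|\sum_j\phi^l_{w_j}\|_\flat\ll\sqrt m$.
\item[(d)] Let $\Gamma(x)$ be the quadratic form $f\mapsto|\nabla f(x)|^2$ on polynomials of degree at most $l$, with the Gaussian $L^2$ norm. Then $\E\Gamma(X)\preceq lI$ and $\|\Gamma(X)\|\prec d^{l-1}$. If $d^{l-1}\ll n\le d^k$, then for every set $F$ of such polynomials and every $h\in\R^n$,
\[
\E\sup_{f\in F}\sum_{i\le n}h_i(f(X_i)-\E f)\le C|h|_\infty\sqrt n\,\gw(F).
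\]
\end{itemize}
\end{lemma}

\subsection{Polynomials Adapted to the Teacher}
The \emph{jets} of a function $U$ on $\Sp$ are the pairs $(U(w_j),\nabla_\Sp U(w_j))$, $j\le m$. Define $J_w:\R^d\to\cH_l$ by
\[
J_w^TY=\omega_l^{-1/2}Y(w)w+\omega_l'\nabla_\Sp Y(w),
\]
where $\omega'_l=l^{-1/2}+o(1)$ makes $J_w$ an isometry. By Schur's lemma $\int J_wJ_w^Tdw=(d/D_l)I$, so Lemma \ref{lem:basic}(b) applies with $b=d$. Put $\dist(u)=1-\max_j\ip u{w_j}^2$.

All inner products between distinct vectors among the $w_j$ and $\hat X_i$ are $\prec d^{-1/2}$. Any $3d^{2/5}$ of these vectors therefore have Gram matrix $I+o(1)$. This gives, w.o.p.:
\begin{itemize}
\item[(O)] For every $u\in\Sp$, the overlaps of $u$ with these vectors that exceed $d^{-1/5}$ in absolute value have squares summing to at most $1+o(1)$. Apart from the $r$ largest, their fourth powers sum to $O(1/r)$.
\end{itemize}

\begin{lemma}\label{lem:peak}
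Let $l\in\cA$. W.h.p. there is $P_l\in\cH_l$ with all jets equal to $(1,0)$, with $\|P_l\|_\infty\le2$, $|P_l|^2=(1+o(1))m$ and $\|P_l\|_\flat\ll\sqrt m$, and with the following property, uniformly on $\Sp$. If $l=2$, then $P_2(u)=|\Pi u|^2+o(1)$, where $\Pi$ projects on the span of the $w_j$. If $l\ge4$, then for every fixed $r$,
\begin{equation}\label{eq:peak}
P_l(u)\le\max_{|I|=r}\sum_{j\in I}\ip u{w_j}^l+C/r+o(1).
\end{equation}
In particular $1-P_k\ge\dist-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:local}
W.h.p. every $U\in\cP$ with zero jets satisfies $|U(u)|\le C\|U\|_\infty\dist(u)$. If moreover $\|U\|_\infty\le C$ and $U\ge c\dist-o(1)$, then $U\ge c'\dist$ for a constant $c'>0$.
\end{lemma}

Let $\cP_+=\{p\in\cP:p\ge0,\ \int p\,du=1\}$. By (T1), $\|p\|_2\le C$ on $\cP_+$. A \emph{certificate} is a form $p=\sum_i\lambda_i\psi_{X_i}\in\cP_+$ with zero jets.

\begin{lemma}\label{lem:cert}
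If $N<\dim\cP$ and the data identifies the teacher, then a certificate exists.
\end{lemma}

\subsection{Spin Glass Estimates and Universality}
These results are needed only for wide teachers. Put
\[
\cK=\{p_k:p\in\cP_+\},\qquad\cM=\{M\in\cH:\ip YM\ge-1\text{ for all }Y\in\cK\}.
\]
\begin{proposition}\label{prop:glass}
Fix $0<E<E_k$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] Let $e_1,\dots,e_r$ be orthonormal, with $r$ fixed. On symmetric $k$-tensors, let $\Pi_e$ project on the span of all $\mathrm{Sym}(e_j^{\otimes(k-1)}\otimes v)$. If $G'\sim N(0,I-\gamma\Pi_e)$, then
\[
\E\max_{u\in\Sp}\Big\{E\sqrt{\gamma d}\sum_j\ip u{e_j}^k+G'(u)\Big\}\le(E_k+o(1))\sqrt d .
\]
\item[(b)] We have $\gw(\cK)\le CD/\sqrt d$ and $\gw(\cM)\le E_k\sqrt d$. For a standard Gaussian $G\in\cH$, w.h.p. some $M\in\cM$ has $|M|\le C\sqrt{d/D}$ and $\ip GM\ge E\sqrt d$.
\end{itemize}
\end{proposition}

In the next statement $\cP$ carries the norm $\|\cdot\|$, and $|v|$ is the product norm on $\cP\times\cH$.

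\begin{proposition}\label{prop:univ}
Let $d^{k-1}\ll N\le d^k$. Let $\cD$ be a nonempty compact convex set of pairs $v=(H,\Delta)\in\cP\times\cH$, on which $|v|\le C$, $\|\Delta\|_\flat\ll1$ and $|\ip H\Delta|\le\eta$. Assume that $\gw(\cD)\le C\sqrt N$, and that the set of first components has width $\ll\sqrt N$. For independent standard Gaussians $g_i\in\cH$ and $G\in\cP\times\cH$, and $t\in[0,1]$, put
\[
r_i(v)=\frac{H(X_i)+\sqrt t\,\Delta(X_i)}{\sqrt{k!}}+\sqrt{1-t}\,\ip{g_i}\Delta,\qquad
\Phi_t=\min_{v\in\cD}\Big\{\frac{|r(v)|^2+\delta^2N|v|^2}2-\delta\sqrt N\ip Gv\Big\}.
\]
There is $c>0$ such that for $d^{-c}\le\delta\le1$,
\[
|\E\Phi_1-\E\Phi_0|\le(C\eta+d^{-c})N,\qquad\Var\Phi_t\le CN,
\]
and the minimizer satisfies $|r(v)|_\infty\prec1$.
\end{proposition}

\begin{lemma}\label{lem:coef}
Let $d^{k-1}\ll N\ll d^k$. W.h.p., whenever $\sum_i\lambda_i\psi_{X_i}\in\cP_+$, one can write $\lambda=\lambda'+\lambda''$ with $|\lambda'|_1\le d^{k/2-1+o(1)}$ and $|\lambda''|\le d^{-1/2+o(1)}$.
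\end{lemma}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of Auxiliary Results}\label{sec:pfaux}
\subsubsection*{Proof of Lemma \ref{lem:basic}}
(a) Split $H$ into Wiener chaoses. By the product formula, the nonconstant chaoses of $\ip{\nabla H}{\nabla Y}$ come from contracting a kernel of $H$ with $Y$ along $r$ indices, $0<r<l$. Such a contraction multiplies the norm by at most $\|Y\|_\flat$. For the second claim, split a unit tensor of order $r$ into its fibers. This writes it as a sum of rank-one tensors of total norm at most $d^{(r-1)/2}$. Apply this on both sides of a flattening, and polarize.

(b) Averaging over random $I\subset[n]$ bounds each $L^p$ norm of $\|\mathbf V^T\mathbf V-I\|$ by four times the largest $L^p$ norm of $\|\mathbf V_I^T\mathbf V_{I^c}\|$. By (T1), $|V_i^TV_j|^2\prec b^2/D_l$ for $i\ne j$. Now apply the second part of (T2) three times. First, $\|\mathbf V\|\prec1$. Second, conditionally on $V_i$ with $i\in I$, $\|V_i^T\mathbf V_{I^c}\|^2\prec(nb+b^2)/D_l$. Third, conditionally on $\mathbf V_{I^c}$, the same bound holds for $\sum_{i\in I}\mathbf V_{I^c}^TV_iV_i^T\mathbf V_{I^c}$.

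(c) The flattenings of the $\phi^l_{w_j}$ are independent, centered and of norm at most one. For a unit tensor $A$ of order $r$, the contraction of $\phi_w^l$ with $A$ has second moment at most $2\E\ip A{w^{\otimes r}}^2+C/d\le Cd^{-1/2}$. Thus (T2) gives the bound $1+\sqrt m\,d^{-1/4}$.

(d) The bound on $\E\Gamma$ follows from the Hermite expansion. A directional derivative of a unit polynomial has degree below $l$ and norm at most $\sqrt l$. So $\|\Gamma(X)\|$ is at most $l$ times the sum of squares of an orthonormal basis in degrees below $l$, which is $\prec d^{l-1}$. Then (T2) gives $\E\|\sum_i\Gamma(X_i)\|\le Cn$. By (T3) we may replace $f(X_i)-\E f$ with $\frac\pi2\ip{\nabla f(X_i)}{g_i}$. Given the $X_i$, this yields a Gaussian process with covariance at most $C|h|_\infty^2\sum_i\Gamma(X_i)$. \qed

\subsubsection*{Proof of Lemma \ref{lem:peak}}
For $l=2$ take $P_2=(\Pi-\frac mdI)/(1-\frac md)$. Let $l\ge4$, and omit the index $l$. We add the neurons one at a time, arranging that the increments form a martingale. Choose $\kappa=d^{-c}$ with $c$ small, so that $(md+d^2)/D\le\kappa^4$.

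Let $Q_j$ project on the orthogonal complement of the ranges of $J_{w_1},\dots,J_{w_j}$. For an independent uniform $w$ put $S_j(w)=J_w^T(I-Q_j)J_w$. Lemma \ref{lem:basic}(b) gives $\|S_j(w)\|\prec\kappa^4$. It also shows that these ranges are independent with positive probability, hence almost surely. By Schur's lemma, $\E[S_j(w)\mid w]=\rho_jI$ with $\rho_j=jd/D$.

Let $Q'$ be the projection obtained by omitting $w_i$. Then $Q'-Q_j=Q'J_{w_i}(J_{w_i}^TQ'J_{w_i})^{-1}J_{w_i}^TQ'$. So the omission changes $S_j(w)$ in Frobenius norm by $\prec|J_w^TQ'J_{w_i}|^2\prec d^2/D$. As $l\ge4$, the Efron--Stein inequality yields
\begin{equation}\label{eq:ES}
\E|S_j(w)-\rho_jI|^2\prec md^4/D^2\ll1/d .
\end{equation}

\emph{The recursion.} Start from $Y^0=0$. Given $Y=Y^j$, call $w$ admissible if $\|S_j(w)\|\le\kappa^2$ and $|J_w^TY|\le\kappa$. Let $M(w)=(I-S_j(w))^{-1}$ for admissible $w$, and $M(w)=0$ otherwise. Set $Y^{j+1}=Y+\xi(w_{j+1})$, where
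\[
\xi(w)=Q_jJ_wM(w)\big(\omega^{-1/2}w-J_w^TY+J_w^Ty\big)-y ,
\]
and $y$ in the range of $Q_j$ is chosen so that $\E_w\xi=0$. Since $\|\E_wJ_wMJ_w^T\|\le2d/D$, such a $y$ exists and $|y|\le C\sqrt{d/D}$. The jets at $w_1,\dots,w_j$ are unchanged. For admissible $w$, the form $Y+\xi(w)$ has jet $(1,0)$ at $w$, and $|\xi(w)-\phi_w|\le C\kappa$.

Fix a large $L$. Stop after an inadmissible neuron, or as soon as one of the following fails:
\[
\PP_w(\|S_j\|>\kappa^2)\le d^{-L},\quad\sum_{i\le j}\E_w|S_i-\rho_iI|^2\le\frac md,\quad|Y^j|^2\le m\log d,\quad\|Y^j\|_\infty\le2 .
\]
The first two hold throughout w.h.p., by Markov's inequality and \eqref{eq:ES}. Before stopping, a neuron is inadmissible with probability at most $2d^{-L}$, by (T1). Apply Doob's inequality to the stopped martingales $\sum_{i\le j}\phi_{w_i}$ and $Y^j-\sum_{i\le j}\phi_{w_i}$. W.h.p. the third condition never fails, and $|Y^j-\sum_{i\le j}\phi_{w_i}|^2\le\kappa m$.

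\emph{The supremum norm.} Let $b(t)=(|t|-d^{-1/5})_+^l$. Fix $u\in\Sp$ and put $A=Q_j\phi_u$ and
\[
Z_j=\xi(w)(u)-b(\ip uw)\mathbf 1\{w\text{ admissible}\}.
\]
Then $|\E_wZ_j|\le d^{-L}$ and $|Z_j|\le C(\kappa+d^{-1/5})$. Also $|Z_j|\le C|\nabla A(w)|+|y|+|\ip uw|^l$. The polynomial $\nabla A$ has degree $l-1\ge3$ and $L^2$ norm $O(d^{-(l-1)/2})$. Hence (T1) gives
\begin{equation}\label{eq:tail}
\PP_w(|Z_j|>t)\le C\exp(-cdt^{2/3})\qquad(d^{-1.1}\le t\le1).
\end{equation}

The second moment of $\xi(w)(u)$ is the variance of $\ip{J_w^TA}{M(\omega^{-1/2}w-J_w^TY+J_w^Ty)}$. Replacing $M$ by $(1-\rho_j)^{-1}I$ costs $\prec(d/D)\E_w|S_j-\rho_jI|^2+1/D$ in mean square. What remains is a bounded linear combination of $A(w)$, $A(w)Y(w)$, $\ip{J_w^TA}{J_w^Ty}$ and $\ip{\nabla A(w)}{\nabla Y(w)}$. The first three have second moment $O(1/D)$. The last is homogeneous of degree $2l-2$, so its spherical variance is at most $d^{2-2l}$ times its Gaussian variance. By Lemma \ref{lem:basic}(a) this is $O(1/D)$ as well. Therefore $\sum_j\E_wZ_j^2\prec m/D\ll1/d$.

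Take $s=d\log^2d$. By \eqref{eq:tail} and the bound on $|Z_j|$, the event $|Z_j|>1/s$ contributes at most $e^{-d^{1/4}}$ to $\E_we^{\pm sZ_j}$. Hence $\sum_j\log\E_we^{\pm sZ_j}\le d$. By the maximal inequality for the exponential supermartingale, all stopped partial sums of the $Z_j$ are at most $(\log d)^{-1/2}$ in absolute value, except with probability $2\exp(d-d\log^{3/2}d)$. A net of mesh $d^{-l}$ has size $e^{O(d\log d)}$. So w.h.p., up to and including the stopping time,
\[
\sup_u\Big|Y^j(u)-\sum_{i\le j}b(\ip u{w_i})\Big|=o(1).
\]
By (O) the fourth condition never fails, and $P_l=Y^m$ satisfies \eqref{eq:peak}. The bounds on $|P_l|$ and $\|P_l\|_\flat$ follow from Lemma \ref{lem:basic}(b,c). \qed

\subsubsection*{Proofs of Lemmas \ref{lem:local} and \ref{lem:cert}}
On a great circle starting at $\pm w_j$, the form $U$ is a trigonometric polynomial $y(s)$ with $y(0)=y'(0)=0$. Its second and third derivatives are $O(\|U\|_\infty)$. Starting from the nearest $\pm w_j$ gives the first claim. For the second, note that $\dist=\sin^2s$ for $|s|\le1/2$. Evaluating at a small fixed $s_0$ gives $y''(0)\ge c$, so $y(s)\ge cs^2/4$ for $|s|\le s_0$. Outside these caps $\dist\ge\sin^2s_0$, which absorbs the $o(1)$.

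For Lemma \ref{lem:cert}, the network functions form a convex cone with nonempty interior in $\cP$. The forms that fit the data are an affine space of positive dimension. It meets the cone only at the teacher, so it misses the interior. Separation gives a nonzero functional $f\mapsto\sum\lambda_if(X_i)$ that is nonnegative on the cone and zero at the teacher. Thus $p=\sum\lambda_i\psi_{X_i}$ is nonnegative, nonzero, and vanishes at every $w_j$. Normalize it. \qed

\subsubsection*{Proof of Proposition \ref{prop:glass}}
Let $G$ be a standard Gaussian symmetric tensor, so that $\E G(u)G(v)=R^k$ with $R=\ip uv$.

\emph{Upper bound.} We have $R^k+k-1\ge kR$, with equality at $R=1$. Slepian's inequality compares $G(u)+\sqrt{k-1}\,g_0$ with $\sqrt k\ip gu$. For $\beta,z>0$ it gives
\[
e^{\beta^2(k-1)/2}\,\E e^{\beta\max G}\le\E e^{\beta\sqrt k|g|}\le e^{\beta^2k(1+z)/(2z)}\,\E e^{z|g|^2/(2+2z)}=e^{\beta^2k(1+z)/(2z)}(1+z)^{d/2}.
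\]
Jensen's inequality and optimization over $\beta,z$ yield $\E\max G\le E_k\sqrt d$.

\emph{Second moment.} Put $\theta=E\sqrt d$. The vector $A_u=(G(u),k^{-1/2}\nabla_\Sp G(u))$ is standard Gaussian. Let $h_u(G)$ be the density that changes its law to $N((\sqrt\gamma\,\theta,0),(1-\gamma)I)$ and leaves the orthogonal coordinates of $G$ unchanged. This amounts to conditioning on $\sqrt\gamma A_u+\sqrt{1-\gamma}\,g_u=(\theta,0)$, with independent standard noise $g_u$.

In suitable bases, the cross-covariance of $A_u$ and $A_v$ is the direct sum of $R^{k-1}I_{d-2}$ and
\[
B=\begin{pmatrix}R^k&\sqrt{k(1-R^2)}\,R^{k-1}\\ \sqrt{k(1-R^2)}\,R^{k-1}&(k-1)R^{k-2}(1-R^2)-R^k\end{pmatrix}.
\]
The function $\rho(R)=\E h_uh_v$ is the joint density of the two noisy vectors divided by the product of their marginal densities. With $y=\gamma R^{k-2}$ and $1+z=(1-y^2R^2)/(1-R^2)$, this gives
\begin{gather*}
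\rho(R)=\det(I-\gamma^2B^2)^{-1/2}(1-y^2R^2)^{-(d-2)/2}e^{\theta^2q},\\
q=1-[(I+\gamma B)^{-1}]_{11}=\frac{zy}{(1+y)(1+z+(k-1)y)}.
\end{gather*}
By the AM--GM inequality, $1+z\ge\sum_{j=0}^{k-2}R^{2j}\ge(k-1)y$. Since $y<1$, this implies $q\le z/(2k+2z)$. By \eqref{eq:Ek}, then, $\theta^2q\le(E/E_k)^2\frac d2\log(1+z)$.

The density of $R$ is at most $C\sqrt d(1-R^2)^{(d-3)/2}$, and $z\ge(1-\gamma^2)R^2$. So the product of $\rho$ and this density is at most $C\sqrt d\,e^{-cdR^2}$. The range $|R|>d^{-1/2}\log d$ therefore contributes less than any power of $d$. On the remaining range,
\begin{equation}\label{eq:rho}
\rho(R)-1-\gamma\theta^2R^k=O(R^{2k-4}+dR^{2k-2}+d^2R^{2k}),
\end{equation}
which has $L^2$ norm $O(d^{2-k})$. In particular $\int h_u\,du\to1$ in $L^2$.

(a) Draw a uniform orthonormal frame $u_1,\dots,u_r$. Let $h^{(j)}$ be the density above at $u_j$, for the restriction of $G$ to $\{u_1,\dots,u_{j-1}\}^\perp$. This restriction is independent of $h^{(1)},\dots,h^{(j-1)}$. Integrating out $u_r,\dots,u_1$ in turn shows that the average of $\prod_jh^{(j)}$ over frames tends to $1$ in $L^1$.

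Under the density $\prod_jh^{(j)}$, the law of $\max G$ does not depend on the frame. So $\max G\le(E_k+o(1))\sqrt d$ w.h.p. under this density, and also in mean by concentration. For the frame $(e_j)$, the tilted tensor has the mean stated in (a), and its covariance is at least $I-\gamma\Pi_e$. This proves (a).

(b) Write $\E[h_u\mid G_k]=1+\sqrt\gamma\,\theta G_k(u)+\tau(u)$, where $G_k$ is the harmonic part of $G$. Before conditioning, the remainder has covariance \eqref{eq:rho}. The reproducing kernel of the spherical harmonics of degree $l$ has $L^2$ norm $\sqrt{D_l}$. By Jensen and Cauchy--Schwarz, $\E\|\tau_l\|_2^2\le C\sqrt{D_l}\,d^{2-k}$. This is $O(1)$ for $l=k$ and $o(1)$ for $l<k$.

Integrating $p\in\cP_+$ against the nonnegative function $\E[h_u\mid G_k]$ gives
\[
-\frac\omega D\ip{p_k}{\sqrt\gamma\,\theta G_k+\tau_k}\le1+C\sum_{l<k}\|\tau_l\|_2 .
\]
This bounds $\gw(\cK)$. It also shows that w.h.p. $M=(1-o(1))\frac\omega D(\sqrt\gamma\,\theta G_k+\tau_k)$ lies in $\cM$. Since $\E|\tau_k|^2\le CD$, we get $|M|\le C\sqrt{d/D}$ and $\ip{G_k}M=(\sqrt\gamma E+o(1))\sqrt d$. Here $\sqrt\gamma E$ can be any number below $E_k$. Finally $1-G_k/\max G_k\in\cP_+$, so $\gw(\cM)\le\E\max G_k\le E_k\sqrt d$. \qed

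\subsubsection*{Proof of Proposition \ref{prop:univ}}
Let $v^{(i)}$ be the minimizer with sample $i$ omitted. Comparing the two objectives gives $|r_i(v)|\le|r_i(v^{(i)})|\prec1$, by (T1). Omitting the sample changes $\Phi_t$ by at most $r_i(v^{(i)})^2/2$, and $\Phi_t$ is $C\sqrt N$-Lipschitz in $G$. The Efron--Stein and Poincar\'e inequalities give the variance bound.

To differentiate, add to the objective a small multiple of a smooth convex barrier on the relative interior of $\cD$. All estimates are uniform in this multiple, which is sent to zero at the end. Write $r_i=\ip{U_i}v$. Let $\chi$ be the inverse Hessian of the objective at the minimizer, taken along the affine hull of $\cD$ and extended by zero. Then $0\preceq\chi\preceq I/(\delta^2N)$ and $U_i^T\chi U_i\le1$. Implicit differentiation gives
\begin{equation}\label{eq:hess}
\nabla^2_{U_i}\Phi_t=(1-U_i^T\chi U_i)vv^T-r_i(vU_i^T\chi+\chi U_iv^T)-r_i^2\chi .
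\end{equation}
Integration by parts in $G$ gives $\delta\sqrt N\,\E\tr\chi=\E\ip Gv$. Hence $\E\tr\chi\le C/\delta$. In the same way $\E\tr\chi_H\ll1/\delta$, where $\chi_H$ is the first diagonal block.

For $Y\in\cH$ one has $\E[Y(X)F(X)]=\frac1k\E\ip{\nabla Y}{\nabla F}$. Integrating by parts in $X_i$ and $g_i$, we obtain
\[
\frac d{dt}\E\Phi_t=\frac1{2\sqrt t}\sum_i\E\tr(\Theta_i\nabla^2_{U_i}\Phi_t),\qquad
\Theta_i(v,v')=\frac{\ip{\nabla(H+\sqrt t\Delta)}{\nabla\Delta'}(X_i)}{k\cdot k!}-\sqrt t\ip\Delta{\Delta'} .
\]
For deterministic $v$, Lemma \ref{lem:basic}(a) gives
\begin{equation}\label{eq:theta}
\E|\Theta_i(v,v)|\le|\ip H\Delta|+C|v|\,\|\Delta\|_\flat .
\end{equation}
Lemma \ref{lem:basic}(d) and (T2) give $\|\sum\epsilon_i\Theta_i\|\prec\sqrt{Nd^{k-1}}$. By symmetrization and contraction in every $L^p$, simultaneously for all $B\succeq0$,
\begin{equation}\label{eq:unif}
\sum_i|\tr B\Theta_i|-N\,\E_\Theta|\tr B\Theta|\prec\sqrt{Nd^{k-1}}\,\tr B ,
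\end{equation}
where $\Theta$ is an independent copy.

We bound the three terms of \eqref{eq:hess}. By \eqref{eq:theta} and \eqref{eq:unif}, the first contributes at most $(C\eta+d^{-c})N$. For the second, use $|\chi U_i|^2\le1/(\delta^2N)$, $\|\Gamma(X_i)\|\prec d^{k-1}$ and $\|\sum\Gamma(X_i)\|\prec N$. Its contribution is $\prec\sqrt{Nd^{k-1}}/\delta$. For the third, average \eqref{eq:theta} over $v\sim N(0,\chi)$. A standard Gaussian tensor has $\flat$-norm $O(d^{(k-1)/2})$, so
\[
\E_\Theta|\tr\chi\Theta|\le\sqrt{\tr\chi}\,\Big(\sqrt{\tr\chi_H}+C\sqrt{d^{k-1}/(\delta^2N)}\Big).
\]
Together with \eqref{eq:unif} and $r_i\prec1$, this makes the third contribution $\ll N$ for $\delta\ge d^{-c}$ and small $c$. Integrate over $t$. \qed

\subsubsection*{Proof of Lemma \ref{lem:coef}}
For $F\subset\cH_l$ of radius $\varrho$, let $T_s(F)$ be the supremum over $Y\in F$ of the sum of the $s$ largest $|Y(X_i)|$. Let $A_l(s)$ be the largest Euclidean norm of $s$ such values, over unit $Y\in\cH_l$.

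By (T3), in bounding $\E T_s(F)$ we may replace $Y(X_i)$ by $C\ip Y{\phi^{l-1}_{X_i}\otimes g_i}$. Given the $X_i$, a signed sum of $s$ of the tensors $\phi^{l-1}_{X_i}\otimes g_i$ is Gaussian with covariance at most $A_{l-1}(s)^2I$. There are at most $(2N)^s$ such sums. Gaussian concentration gives
\begin{equation}\label{eq:top}
\E T_s(F)\prec\E A_{l-1}(s)\,\big(\gw(F)+\varrho\sqrt s\big).
\end{equation}
For the unit ball, each signed sum has mean norm $\prec\sqrt s\,d^{l/2}$. So the same argument gives $\E T_s\prec\sqrt s\,(d^{l/2}+\E A_{l-1}(s))$. Also $A_l(s)\le\sum_tT_t/\sqrt t$, summed over dyadic $t\le s$. Induction from $A_0(s)=\sqrt s$ yields $\E A_l(s)\prec d^{l/2}+\sqrt s$.

By Lemma \ref{lem:basic}(b), the Gram matrix of the $\phi_{X_i}$ is $\omega d^k(I+O(d^{-c}))$. Since $\|p_k\|_2\le C$, we have $|\lambda|\le C$.

Suppose every $\lambda$ as in the lemma splits with $|\lambda'|_1\le d^{k/2-1+o(1)}$ and $|\lambda''|\le\varrho$, for a deterministic $\varrho\le C$. Initially $\lambda'=0$. Then $Y=\sum\lambda_i''\phi_{X_i}$ has norm at most $C\varrho\sqrt D$ and lies in the deterministic set
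\[
\cK+d^{k-1+o(1)}\operatorname{conv}\{\pm\phi_u:u\in\Sp\},
\]
whose width is $\prec D/\sqrt d$. Put $y_i=Y(X_i)/(\omega d^k)$, so that $|y-\lambda''|\le d^{-c}\varrho$. By \eqref{eq:top} and Markov's inequality, w.h.p. for all dyadic $s\ge d^{k-1}$, the $s$ largest $|y_i|$ sum to at most $d^{o(1)}(\sqrt{s/d}+\varrho s/\sqrt D)$.

Hence the $d^{k-1}$ largest entries of $y$ have $\ell_1$ norm at most $d^{k/2-1+o(1)}$. The others have Euclidean norm at most $d^{o(1)}(d^{-1/2}+\varrho\sqrt{N/D})$. Move the largest entries into $\lambda'$. This replaces $\varrho$ by $d^{-1/2+o(1)}+d^{-c}\varrho$. A bounded number of repetitions proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:narrow}}\label{sec:narrow}
Identification is monotone in $N$, so we take $N=(1\pm\eps)N^*$, rounded. Then $md\ll N\ll d^{k-1}$ and $Nd^{-k/2}=d^{o(1)}\sqrt m$.

\subsubsection*{Part (a)}
Condition on a teacher for which the estimates of Section \ref{sec:aux} hold. For feasible $\nu$ put $e(\nu)=\int\dist\,d\nu\ge0$. We construct a form $p\ge c\dist$ that vanishes at the $w_j$ and is close to the span of the $\psi_{X_i}$.

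\emph{Step 1: fluctuations.} For $U\in\cP$, let $\cR U$ be $\sum_{l\notin\cA}U_l$ plus the element of $\cH$ of least norm with the same jets as $\sum_{l\in\cA}U_l$. Then $U-\cR U$ has zero jets. In the norm $|\cdot|$, the operator $\cR$ has norm $\prec1$, by Lemma \ref{lem:basic}(b), and rank $O(md)$. By \eqref{eq:psi}, the second moment matrix of $\cR\psi_X$ has norm $\prec1$, and $|\cR\psi_X|^2\prec md$.

Let $q$ be a function with $\E q(X)=1$ and $0\le q\le N/n$, where $md\ll n\le N$. Let $0\le\chi\le1$ be smooth and even, zero on $[-1,1]$ and one outside $[-2,2]$. For a small fixed $\eta>0$ put
\[
\Xi_q=d^{-k/2}\sum_i\big(q(X_i)\psi_{X_i}-\E q(X)\psi_X\big),\qquad
B_q(u)=d^{-k/2}\sum_iq(X_i)\psi_{X_i}(u)\chi\big(d^{-\eta}\ip{X_i}u\big).
\]
We claim that w.o.p.
\begin{equation}\label{eq:fluct}
|\cR\Xi_q|\ll\sqrt m,\qquad\|\cR\Xi_q\|_\infty\ll1,\qquad\|\Xi_q-B_q\|_{C^2(\Sp)}\ll1 .
\end{equation}
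The weights $\lambda_i=d^{-k/2}q(X_i)$ satisfy $\lambda_i\prec\sqrt m/n$ and $\sum\E\lambda_i^2\prec m/n$. By (T1) and (T2), $|\cR\Xi_q|\prec\sqrt m\sqrt{md/n}$ and $\|\sum\lambda_i^2(\cR\psi_{X_i})(\cR\psi_{X_i})^T\|\prec m/n$. The supremum of a form is controlled by a net of size $C^d$. Symmetrization and Hoeffding's inequality thus give $\|\cR\Xi_q\|_\infty\prec\sqrt{md/n}$.

For the last bound, $\E B_q$ and its derivatives are smaller than any power of $d$. The derivatives of order at most two of a truncated summand, in a direction $v$, are at most $Cd^{k\eta}\lambda_i(1+\ip{X_i}v^2)$. Since $q\le d^k$, we have $\E[q(X)\ip Xv^{2j}]\le j!(C\log d)^j$ for all $j$. Bernstein's inequality and a net of size $e^{O(d\log d)}$ give the bound $\prec d^{k\eta}\sqrt{md/n}$. This proves \eqref{eq:fluct}.

The function $B_q$ is nonnegative and w.o.p. vanishes near every $\pm w_j$. Hence $\Xi_q-B_q-\cR\Xi_q$ has zero jets and second derivatives $o(1)$. It follows that
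\begin{equation}\label{eq:pos}
\Xi_q-\cR\Xi_q\ge-o(1)\dist .
\end{equation}

Now take $q=1$. A union bound over Gaussian submatrices gives $\sum_{i\in I}\ip{X_i}u^2\le C(d+|I|\log N)$ for all $I$ and $u$. So the squares of the values $|\ip{X_i}u|>d^\eta$ sum to $O(d)$. The terms of $B_1(u)$ with $|\ip{\hat X_i}u|\le d^{-1/5}$ therefore contribute $o(1)$. By (O), $B_1(u)$ is at most the sum of the $r$ largest $\ip{\hat X_i}u^2$, plus $C/r+o(1)$. The $\hat X_i$ are almost orthogonal to each other and to the $w_j$. If $2\in\cA$, they are also almost orthogonal to the span of the $w_j$. Lemma \ref{lem:peak} now gives
\begin{equation}\label{eq:neg}
-o(1)\le\Xi_1-\cR\Xi_1\le1-P_l+o(1)\qquad(l\in\cA).
\end{equation}

\emph{Step 2: an a priori bound.} The same estimates apply to $\Xi=d^{-k/2}\sum\epsilon_i\psi_{X_i}$. They give $\|\Xi-\cR\Xi\|_\infty\le C$ and $|\cR\Xi|\ll\sqrt m$ w.o.p. By Lemma \ref{lem:local} and \eqref{eq:dual}, every feasible $\nu$ satisfies
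\[
\sum_i\epsilon_if_\nu(X_i)=d^{k/2}\int\Xi\,d\nu\le Cd^{k/2}e(\nu)+o(N)\|f_\nu\| .
\]
Apply (T5) to the $f_\nu$ with $\|f_\nu\|=1$ and $e(\nu)\le cNd^{-k/2}$. W.h.p. every feasible $\nu$ such that $f_\nu$ vanishes on the data satisfies
\begin{equation}\label{eq:apriori}
\|f_\nu\|\le d^{o(1)}e(\nu)/\sqrt m .
\end{equation}

\emph{Step 3: reweighting towards low labels.} Put $\zeta=\sum_{l\in\cA}\zeta_l$, where $\zeta_l=-a_lP_l/(\sigma\sqrt{l!\,m})$, viewed as a function of $X$. For Lipschitz $h$,
\[
\E\zeta h(\zeta)=\E\tau h'(\zeta),\qquad\tau=\sum_{l,l'}\ip{\nabla\zeta_l}{\nabla\zeta_{l'}}/l .
\]
By Lemmas \ref{lem:basic}(a) and \ref{lem:peak}, $\tau=1+o(1)$ w.o.p.

We need a lower bound on the tail of $\zeta$. For $s\ge0$ let $T(s)=\E[\zeta;\zeta>s]$. Take $h(x)=\min\{(x-s)_+,1/d\}$. Up to errors smaller than any power of $d$, we get $(1-o(1))\PP(s<\zeta\le s+1/d)\le T(s)/d$, and hence
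\[
T(s+1/d)\ge T(s)\big(1-(1+o(1))(s+1/d)/d\big).
\]
Let $t=(1-\eps/8)\sqrt{(k-2-\alpha)\log d}$. Iterating from $T(0)\ge c$ and using $\zeta\prec1$, we obtain
\[
\PP(\zeta>t)\ge e^{-(1+o(1))t^2/2}\gg md/N .
\]

Let $g(s)=1/(1+d^{\,t-s})$ and $q=g(\zeta)/\E g(\zeta)$. Step 1 applies with $n=N\E g(\zeta)$. We have $|g^{(r)}|\le C(\log d)^rg$, so $\gamma_r:=\E g^{(r)}(\zeta)/\E g(\zeta)\prec1$. Since $g\le d^{-\sqrt t}$ below $t-\sqrt t$, the identity $\E\zeta g(\zeta)=\E\tau g'(\zeta)$ gives $\gamma_1\ge(1-o(1))t$.

Gaussian integration by parts shows that, for $u\in\Sp$,
\[
\E[(q(X)-1)\psi_X(u)]=\sum_{l>0}\frac{a_l}{\sqrt{l!}}\ip{\E\nabla^lq}{u^{\otimes l}} .
\]
By the chain rule, $\E\nabla^lq$ is a bounded sum of terms
\[
\E\big[g^{(r)}(\zeta)\,\nabla^{j_1}\zeta_{l_1}\otimes\dots\otimes\nabla^{j_r}\zeta_{l_r}\big]/\E g(\zeta),\qquad j_1+\dots+j_r=l,\quad 1\le j_b\le l_b .
\]
Write the squared norm of such a term using an independent copy $X'$. Each factor $\ip{\nabla^{j_b}\zeta_{l_b}(X)}{\nabla^{j_b}\zeta_{l_b}(X')}$ is $\prec1$. If $j_b<l_b$, its $L^2$ norm is at most $C\|\zeta_{l_b}\|_\flat\ll1$, so by (T1) the whole term has norm $\ll1$. If $j_b=l_b$ for all $b$, the tensors are constant, and the term contributes $\gamma_r\prod_bl_b!\,\zeta_{l_b}(u)$. Separating $r=1$ from $r\ge2$, we find
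\[
Nd^{-k/2}\,\E[(q-1)\psi_X]=-\Lambda\bar P+V+U,\qquad\bar P=\sum_{l\in\cA}\frac{a_l^2}{\sigma^2}P_l,\qquad\Lambda=\frac{N\sigma\gamma_1}{d^{k/2}\sqrt m}.
\]
Here $|U|\ll\sqrt m$, and $V\in\cP$ is a polynomial in the $P_l$ with coefficients $\prec m^{-1/2}$. Thus $\|V\|_\infty=o(1)$, and all jets of $V$ equal $(v_0,0)$ for one number $v_0$. The definition of $N^*$ gives $1+\eps/2\le\Lambda\prec1$.

\emph{Step 4: conclusion.} Define
\[
p=\Lambda(1-\bar P)-(\Xi_1-\cR\Xi_1)+(\Xi_q-\cR\Xi_q)+(V-v_0).
\]
By Lemma \ref{lem:local}, $1-\bar P\ge c\dist$. By \eqref{eq:neg} and the same lemma,
\[
(1+\eps/2)(1-\bar P)-(\Xi_1-\cR\Xi_1)\ge c\dist .
\]
The last two terms of $p$ are at least $-o(1)\dist$, by \eqref{eq:pos} and Lemma \ref{lem:local}. So $p\ge c\dist$ and $p(w_j)=0$.

On the other hand, \eqref{eq:fluct} shows that $\tilde p=d^{-k/2}\sum_i(q(X_i)-1)\psi_{X_i}$ satisfies $|p-\tilde p|\ll\sqrt m$. Let $\nu$ be feasible with $f_\nu$ vanishing on the data. Then $\int\tilde p\,d\nu=0$, and \eqref{eq:dual} and \eqref{eq:apriori} give
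\[
c\,e(\nu)\le\int(p-\tilde p)\,d\nu\le o(1)\,e(\nu).
\]
Hence $e(\nu)=0$, and $f_\nu=0$ by \eqref{eq:apriori}. \qed

\subsubsection*{Part (b)}
Rescale the inputs to $x_i=\sqrt d\,\hat X_i$, which does not affect interpolation. In this part $x$ and $y$ are uniform on the sphere of radius $\sqrt d$. By Lemma \ref{lem:cert}, it suffices to exclude a certificate $p=\sum\lambda_i\psi_{x_i}$. Note that $\sum\lambda_i=1/\beta_0$.

\emph{Step 1: the coefficients.} Lemma \ref{lem:basic}(b) and $\|p_k\|_2\le C$ give $|\lambda|\le C$. If $D_l\le N$, then (T2) gives $\sum_ip_l(\hat x_i)^2\prec N$. If $D_l>N$, then Lemma \ref{lem:basic}(b) shows that the vector $(p_l(\hat x_i))_i$ is within $\prec\sqrt N$ of $\beta_l\omega_ld^{l/2}\lambda$. Since $p(\hat x_i)\ge0$, the negative part of $\lambda$ has Euclidean norm $\prec\sqrt N\,d^{-k/2}$. Hence, for all certificates simultaneously,
\begin{equation}\label{eq:l1}
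|\lambda|_1\prec\sqrt m .
\end{equation}

\emph{Step 2: the low harmonics.} Let $F^*(y)=\sum_j\psi_y(w_j)$ and $T_l=\sum_j\phi^l_{w_j}$. By \eqref{eq:psi},
\[
F^*=m\beta_0+\sum_{0<l<\alpha+1}\beta_lT_l+R,\qquad R=\sum_{l\in\cA}\beta_lT_l .
\]
Fix an even $l$ with $0<l<\alpha+1$, so that $D_l\ll md$. For $T\in\cH_l$ put
\[
\Psi(T)=\inf_{\nu\ge0}\big\{\|f_\nu-\E f_\nu-\beta_lT\|_{L^2(y)}+\nu(\Sp)/\sqrt m\big\}.
\]
This is finite and sublinear, hence a support function. Apply Lemma \ref{lem:basic}(d) to the Gaussian rows of $W^*$, and Jensen's inequality to their lengths. For a standard Gaussian $G\in\cH_l$ we get $\E\Psi(T_l)\le C\sqrt{m/D_l}\,\E\Psi(G)$.

To bound $\Psi(G)$, take
\[
d\nu=\frac{D_l}{\omega_l\theta}\,e^{\theta G(u)-\theta^2\omega_l/2}\,du,\qquad\theta^2=\sqrt{dD_l/m}\ll d .
\]
The term linear in $G$ produces exactly $\beta_lG$. The covariance of $\psi_y(u)$ and $\psi_y(v)$ is $O(\ip uv^2+1/d)$. So the error has mean square at most
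\[
\frac{CD_l^2}{\theta^2}\iint\Big(\ip uv^2+\frac1d\Big)\big(e^{\theta^2\phi^l_u(v)}-1-\theta^2\phi^l_u(v)\big)\,du\,dv\le\frac{CD_l\theta^2}d .
\]
Adding the mass term gives $\E\Psi(T_l)\le C\sqrt m\,(D_l/md)^{1/4}$. Sum over $l$. W.h.p. there is a measure $\nu\ge0$, depending only on the teacher, with $\nu(\Sp)\ll m$ and
\begin{equation}\label{eq:low}
\big\|F^*-f_\nu-(m-\nu(\Sp))\beta_0-R\big\|_{L^2(y)}\ll\sqrt m .
\end{equation}

\emph{Step 3: moving the teacher's neurons.} Let $\mathcal T$ be the space of functions $y\mapsto\sum_j\ip{b_j}{\nabla_\Sp\psi_y(w_j)}$, and let $K$ be its reproducing kernel in $L^2(y)$. Since $p$ has zero jets, $\sum\lambda_i\tau(x_i)=0$ for all $\tau\in\mathcal T$.

Fix $x$, and let $\tau\in\mathcal T$ correspond to $b_j=\nabla_\Sp\phi_x(w_j)$. It is a sum of $m$ i.i.d. functions. Each has $L^2$ norm $\prec\sqrt d$ and value $\prec d$ at $x$. Their mean is $k(k+d-2)\beta_k(\omega/D)\phi_x(y)$, which has $L^2$ norm $O(d/\sqrt D)$ and is of order $d$ at $y=x$. By (T2), $\tau(x)\ge cmd$ w.o.p. and $\|\tau\|_{L^2}\prec\sqrt{md}$. Therefore $1/K(x,x)\prec1/(md)$.

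\emph{Step 4: a neuron on each sample.} Put
\[
h=(1-\eps/2)md^{k/2}/N,\qquad a=\max\{h+R,0\},\qquad b=a-h-R\ge0 .
\]
For fixed $x$, $R(x)$ is a sum of $m$ i.i.d. centered variables that are $\prec1$ and have variance $\sigma^2+o(1)$. Bernstein's inequality gives
\[
\PP(R(x)<-h)\le e^{-(1-o(1))h^2/(2\sigma^2m)}\ll md/N,
\]
by the definition of $N^*$. So w.h.p. the teacher satisfies $\pi:=\PP_x(b(x)>0)\ll md/N$. Condition on a teacher with this property and those found above, and define
\[
F(y)=\sum_i\Omega(y,x_i),\qquad\Omega(y,x)=d^{-k/2}a(x)\psi_y(\hat x)-\frac{b(x)K(y,x)}{\max\{K(x,x),1\}} .
\]
Then $\sum_i\lambda_iF(x_i)=d^{-k/2}\sum_ia(x_i)p(\hat x_i)\ge0$. Also $\Omega(x_i,x_i)=h+R(x_i)$ w.o.p.

We estimate $\sum_{i'\ne i}\Omega(\cdot,x_{i'})$ in $L^2(y)$, using $a,b\prec\sqrt m$. By (T2) its deviation from its mean is
\[
\prec\sqrt{Nm}\,d^{-k/2}+(1+\sqrt{N\pi})/\sqrt d\ll\sqrt m .
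\]
In the mean, the kernel term is $N-1$ times the projection of $b/\max\{K,1\}$ on $\mathcal T$. Testing against a unit element of $\mathcal T$ and using (T1) bounds its norm by $\prec1+N\pi\sqrt m/(md)\ll\sqrt m$. In the other term write $a=h+R+b$. The constant $h$ gives $(1-\eps/2)m\beta_0+o(1)$. Averaging against $\psi_y(\hat x)$ multiplies a harmonic of degree $l$ by $O(d^{-l/2})$. So $R$ gives a function of norm $\prec\max_{l\in\cA}md^{-l/2}\ll\sqrt m$.

Evaluate these polynomials and \eqref{eq:low} at the independent point $x_i$, using (T1). W.o.p., for all $i$,
\[
F(x_i)+f_\nu(x_i)-F^*(x_i)=s_0+(N-1)d^{-k/2}\,\E_x[b(x)\psi_{x_i}(\hat x)]+\xi_i,
\]
where $s_0=-(\eps/2+o(1))m\beta_0$ does not depend on $i$, and $|\xi|_\infty\ll\sqrt m$.

Multiply by $\lambda_i$ and sum. The left side is nonnegative, because $\int p\,d\nu\ge0$ and $p(w_j)=0$. On the right, the $\xi_i$ contribute $o(m)$ by \eqref{eq:l1}. The middle term contributes at most $Nd^{-k/2}\|b\|_{L^2}\|p\|_2=o(m)$, since $\pi\ll1$. The right side is thus $-(\eps/2+o(1))m$, a contradiction. \qed

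\subsection{Proof of Theorem \ref{thm:wide}}\label{sec:wide}
\subsubsection*{Part (a)}
It suffices to treat $N=\lceil(1+\eps)N^*\rceil$. A larger sample splits into blocks of this size, and w.h.p. at least half of them satisfy the conclusion. Let $\cC$ be the closed convex cone generated by the $f_\nu$ with $\nu$ feasible. Let $\cC_1$ be its intersection with the unit ball of $\|\cdot\|$.

\emph{Step 1: the width.} Let $G\in\cH$ be standard Gaussian, and let $Q$ project on the elements of $\cH$ with zero jets. Fix $r$, $E<E_k$ and $\gamma<1$. Any $r$ teacher directions are within $o(1)$ of an orthonormal family $(e_j)$. Hence $|\Pi_eY|=o(|Y|)$ on the range of $Q$, which gives $Q\preceq(1+o(1))(I-\gamma\Pi_e)$.

Apply Proposition \ref{prop:glass}(a), Gaussian concentration, and a union bound over the $m^r$ choices of directions. Then use \eqref{eq:peak}, and let $E\to E_k$, $\gamma\to1$ and $r\to\infty$. W.h.p.
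\[
P_k+QG/(E_k\sqrt d)\le1+o(1)\quad\text{on }\Sp .
\]
Fix $E'>E_k$, and put $\theta=E'\sqrt d$ and $Y=P_k+QG/\theta$. The form $1-Y$ is bounded, has zero jets, and is at least $c\dist-o(1)$. By Lemma \ref{lem:local}, $Y\le1$.

For feasible $\nu$ it follows that $\ip Y{f_\nu}=\int Y\,d\nu\le\nu(\Sp)\le C\|f_\nu\|$. So w.h.p., for all $f\in\cC_1$,
\[
\ip Gf\le|G-\theta Y|+C\theta=|(I-Q)G-\theta P_k|+C\theta=(1+o(1))\sqrt{md+\theta^2m}.
\]
The complement of $\cH$ in $\cP$ has dimension $O(d^{k-2})=o(md)$. By concentration, $\gw(\cC_1)^2\le(1+o(1))N^*$.

\emph{Step 2: approximate interpolators have small width.} Fix the teacher. Use the first $n=\lceil(1+\eps/2)N^*\rceil$ samples, so that $\gw(\cC_1)\le(1-2\eps_1)\sqrt n$ for a constant $\eps_1>0$. For a small constant $\delta$ put
\[
F=\Big\{f\in\cC_1:\sum_{i\le n}f(X_i)^2\le k!\,\delta^2n\Big\}.
\]
We show that w.h.p. $\gw(F)\le C\delta\sqrt n$, with $C$ independent of $\delta$. Let $G$ be the Gaussian vector of Proposition \ref{prop:univ}, let $G''$ be its component in $\cH$, and let $f$ maximize $\ip{G''}f$ over $F$.

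Let $\Delta_\kappa$ be the projection of $f$ on $\{\Delta\in\cH:\|\Delta\|_\flat\le\kappa\}$, and let $H_\kappa=f-\Delta_\kappa$. Write $\|H\|_\sharp=\sup\{\ip H\Delta:\|\Delta\|_\flat\le1\}$. Then $\ip{H_\kappa}{\Delta_\kappa}=\kappa\|H_\kappa\|_\sharp$, and
\[
\|H_\kappa\|^2-\|H_{2\kappa}\|^2\ge2\ip{H_{2\kappa}}{\Delta_{2\kappa}-\Delta_\kappa}\ge2\kappa\|H_{2\kappa}\|_\sharp .
\]
So the numbers $\kappa\|H_\kappa\|_\sharp$, over dyadic $\kappa$, sum to at most one. Take $c$ small. By averaging and Markov's inequality, there is a deterministic $\kappa\in[d^{-2c},d^{-c}]$ with $\kappa\|H_\kappa\|_\sharp\le\eta:=(\log d)^{-1/2}$ w.h.p. Thus $(H_\kappa,\Delta_\kappa)$ lies in the convex set
\[
\cD=\{v=(H,\Delta):H+\Delta\in\cC,\ |v|\le1,\ \|\Delta\|_\flat\le\kappa,\ \kappa\|H\|_\sharp\le\eta\}.
\]
Its first components have width $O(d^{(k-1)/2}/\kappa)\ll\sqrt n$. Also $|\ip H\Delta|\le\eta$, so $\|H+\Delta\|=|v|+o(1)$ on $\cD$. The hypotheses of Proposition \ref{prop:univ} hold.

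At $t=0$ we have $r(v)=\xi_H+\cG\Delta$, where $\xi_H=(H(X_i)/\sqrt{k!})_i$. Let $h,G'$ be fresh standard Gaussian vectors. W.h.p., uniformly on $\cD$,
\[
\ip h{\xi_H}=o(n),\qquad|\xi_H|^2\ge n\|H\|^2-o(n),\qquad\ip{G'}\Delta\le\gw(\cC_1)|v|+o(\sqrt n).
\]
The first bound follows from Lemma \ref{lem:basic}(d). The second follows from the same lemma by symmetrization and contraction, after truncating $H(X_i)^2$ at a large constant. The third follows by writing $\Delta=(H+\Delta)-H$, and it also holds for $\ip Gv$.

Hence $\big||\Delta|h+\xi_H\big|\ge\sqrt n\,(|v|-o(1))$. By (T4), w.h.p. $|r(v)|\ge\sqrt n\,(\eps_1|v|-o(1))$ on $\cD$. Minimizing over $|v|$ gives $\Phi_0\ge-C\delta^2n$ w.h.p. By Proposition \ref{prop:univ} the same holds for $\Phi_1$. Evaluating the objective at $(H_\kappa,\Delta_\kappa)$ gives
\[
-C\delta^2n\le\delta^2n-\delta\sqrt n\,\ip{G''}f+o(n).
\]
So $\ip{G''}f\le C\delta\sqrt n$ w.h.p. Concentration in $G''$ proves the claim.

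\emph{Step 3: the remaining samples.} Choose $\delta$ small. Apply Lemma \ref{lem:basic}(d) and (T5) to the unit vectors of $F$ and the last $N-n$ samples. W.h.p. they all satisfy $\sum_if(X_i)^2\ge cN$. The other unit vectors of $\cC$ satisfy this by the definition of $F$. \qed

\subsubsection*{Part (b)}
Take $N=\lfloor(1-\eps)N^*\rfloor$. Choose $E,\eps_1>0$ with $E<(1-\eps_1)E_k$ and $N\le(1-\eps/2)(1+E^2)md$. For $b=(b_j)$ with $b_j\perp w_j$, define a functional on $\cP$ by
\[
\ell_b(U)=\sum_j\Big(\frac{U(w_j)}{\sqrt m}+\ip{b_j}{\nabla_\Sp U(w_j)}\Big),
\]
and let $T_b\in\cH$ represent its restriction to $\cH$. For large $C$ and small $c$, let $\cD$ consist of the tensors
\[
\Delta=T_b-(1-\eps_1)\sqrt m\,M,\qquad M\in\cM,\quad|b|\le C,\quad|\Delta|\le C,\quad\|\Delta\|_\flat\le d^{-c},
\]
for which $|\ell_b(U)|\le d^{-c}\sqrt m\,\|U\|_2$ on $\bigoplus_{0<l<k}\cH_l$. This set is compact and convex. By Proposition \ref{prop:glass}(b), $\gw(\cD)\le C\sqrt N$.

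\emph{Step 1: the Gaussian model.} Given a standard Gaussian $G\in\cH$, put $b_j=\nabla_\Sp G(w_j)/(kE\sqrt{md})$. Use Proposition \ref{prop:glass}(b), for $-G$, to choose $M$ with $-(1-\eps_1)\ip GM\ge E\sqrt d$ and $\sqrt m\,|M|\ll1$. By Lemma \ref{lem:basic}(b), w.h.p.
\[
|\Delta|^2=1+E^{-2}+o(1),\qquad\ip G\Delta\ge(E+E^{-1}-o(1))\sqrt{md}.
\]
So $\ip G\Delta\ge(1+c)\sqrt N\,|\Delta|$.

We check that $\Delta\in\cD$ w.h.p. The Gaussian vectors $b$ and $T_b-T_0$ have covariance at most $(C/md)I$. Hence $\|T_b-T_0\|_\flat\prec\sqrt{d^{k-2}/m}\ll1$, and Lemma \ref{lem:basic}(c) handles $T_0$. On $\bigoplus_{0<l<k}\cH_l$, summing over an orthonormal basis shows that the squared norm of $\ell_b$ is $O(d^{k-2})\ll m$ in probability. Now (T4) gives $\min_\cD|\cG\Delta|\le1$ w.h.p.

\emph{Step 2: the actual data.} Apply Proposition \ref{prop:univ} to $\{0\}\times\cD$, with $\eta=0$ and $\delta=d^{-c}$. By Step 1, $\Phi_0\le C\delta N$ w.h.p. Hence $\Phi_1\le d^{-c'}N$ w.h.p. for some $c'>0$. The linear term of the objective is $O(\delta N)$, so the minimizer $\Delta\in\cD$ satisfies
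\[
\sum_i\Delta(X_i)^2\ll N,\qquad\max_i|\Delta(X_i)|\prec1 .
\]

Suppose that a certificate $p=\sum\lambda_i\psi_{X_i}$ exists. Since $\ell_b(p)=0$ and $\ell_b(1)=\sqrt m$, we have $\ip{p_k}{T_b}=-(1+o(1))\sqrt m$. Since $\ip{p_k}M\ge-1$, it follows that $\ip{p_k}\Delta\le-(\eps_1-o(1))\sqrt m$. On the other hand, Lemma \ref{lem:coef} gives
\[
|\ip{p_k}\Delta|=\Big|\sum_i\lambda_i\Delta(X_i)\Big|\le d^{k/2-1+o(1)}+d^{-c}\sqrt{N/d}=o(\sqrt m).
\]
This is a contradiction, and Lemma \ref{lem:cert} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}
If the data identifies a teacher, it identifies every subnetwork of that teacher. Indeed, one could otherwise add the omitted neurons to a bad interpolator. The critical exponent is therefore nondecreasing in $\alpha$. Theorems \ref{thm:narrow} and \ref{thm:wide} determine it on a dense subset of $(0,k-1)$, and $\dim\cP\le d^k$ samples always suffice almost surely. Since $s$ is continuous in $\alpha$, the first claim follows.

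For the second claim, let $f(W;\cdot)-f(W^*;\cdot)=f_\nu=0$. Then $\int(1-P_k)\,d\nu=0$ by \eqref{eq:dual}. Lemmas \ref{lem:peak} and \ref{lem:local} give $1-P_k\ge c\dist$. So $\nu$ is supported on the points $\pm w_j$. \qed

\end{document}
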